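# ON THE NONCONVERGENCE OF THE ITERATES OF POLAK'S STEEPEST DESCENT METHOD FOR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

It is shown by construction that Polak's accumulation point theorem for nondifferentiable steepest descent cannot be strengthened to convergence of the iterates, even for convex semi-algebraic problems or for maxima of finitely many polynomials. The main result is that any field of search directions satisfying a scaled smallness and Lipschitz condition is produced exactly by some convex quadratic semi-infinite minimax problem. This yields a semi-algebraic problem in three variables on which, from an open set of starting points, no monotone step length rule gives convergence to a minimizer. It also shows that, up to scale, the iterates can reproduce any Lipschitz map or flow on a compact invariant set. The cause is the exponent 2 in the search direction subproblem: with any exponent in $[1,2)$, bounded Armijo iterates converge on both classes of problems.

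## 0. INTRODUCTION

### 0.1. Steepest Descent for Max Functions

Worst case design leads to problems of the form

$$\min_{x}\psi(x),\qquad \psi(x)\triangleq\max_{y\in Y}\varphi(x,y). \tag{0.1.1}$$

When the optimal design is not unique, an algorithm may drive the cost to its minimum while the design vector keeps moving. We study this possibility for the basic algorithm of Polak's theory [Pol.1].

Throughout, $Y$ is compact, $\varphi$ and $\nabla_x\varphi$ are continuous, and $\nabla_x\varphi(\cdot,y)$ is Lipschitz on bounded sets, uniformly in $y$. We call the functions $\varphi(\cdot,y)$ the *pieces*. Polak's augmented direction finding map is

$$\bar G\psi(x)\triangleq \operatorname{co}\{\bar\xi_y(x)\}_{y\in Y},\qquad \bar\xi_y(x)\triangleq\big(\psi(x)-\varphi(x,y),\ \nabla_x\varphi(x,y)\big). \tag{0.1.2}$$

For $k\in[1,2]$, let

$$\Theta_k(x)\triangleq\min\Big\{\tfrac1k(\xi^0)^k+\tfrac12\|\xi\|^2 \ \Big|\ (\xi^0,\xi)\in\bar G\psi(x)\Big\}, \tag{0.1.3}$$

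and let $h_k(x)\triangleq-\xi$, where $(\xi^0,\xi)$ attains the minimum. The iteration is $x_{i+1}=x_i+\lambda_ih_k(x_i)$. The step length is given either by the *exact rule*

$$\lambda_i\in\operatorname*{argmin}_{\lambda\ge0}\psi(x_i+\lambda h_k(x_i)), \tag{0.1.4a}$$

or by the *Armijo rule*, with parameters $\alpha,\beta\in(0,1)$:

$$\lambda_i=\max\big\{\lambda\in\{1,\beta,\beta^2,\dots\}\ \big|\ \psi(x_i+\lambda h_k(x_i))-\psi(x_i)\le-\lambda\alpha\Theta_k(x_i)\big\}. \tag{0.1.4b}$$

Algorithm 5.2 of [Pol.1], with the map (0.1.2), is the case $k=2$. We call it *Polak's method* and write $\Theta=\Theta_2$, $h=h_2$. In this case (0.1.3) selects the point of least norm in $\bar G\psi(x)$. A point $\bar\xi\in\bar G\psi(x)$ has least norm if and only if

$$\langle\bar\xi,\bar\xi_y(x)\rangle\ge\|\bar\xi\|^2\qquad\forall\,y\in Y. \tag{0.1.5}$$

Theorems 5.2 and 5.2b of [Pol.1] show that, under either rule, all accumulation points are stationary.

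### 0.2. Consequences of the Choice of Exponent

The case $k=1$ is the direction of Pshenichnyi, Pironneau and Polak (see [Pir.1, Wie.1]). In Section 0.2 of [Pol.1], Polak adopts $k=2$ because it simplifies his axioms, and he anticipates little difference in computational behavior. We show that the worst case behavior is very different.

We call (0.1.1) a *convex quadratic problem* if $Y$ is a compact set of convex polynomials of degree at most two, identified with their coefficient vectors, and $\varphi(x,y)=y(x)$. Such a problem is *semi-algebraic* if $Y$ is. Our results are as follows.

(i) On a semi-algebraic convex quadratic problem in $\mathbb R^3$, there is an open set of starting points from which no choice of steps along $h$ with nonincreasing cost gives convergence to a minimizer (Theorem 4.1).

(ii) On suitable convex quadratic problems, a block of coordinates of the iterates reproduces, up to scale, the orbits of any given Lipschitz self-map of a compact set under the exact rule (Theorem 4.2). Under the Armijo rule it can follow any Lipschitz flow on a compact invariant set (Theorem 4.3).

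(iii) Up to scale and the addition of one coordinate, the accumulation sets of bounded Armijo sequences on convex quadratic problems are precisely the nonempty compact connected sets (Theorem 4.4). The problems in Theorems 4.3 and 4.4 need not be semi-algebraic.

(iv) Bounded iterates can fail to converge for a maximum of three polynomials under the exact rule, and of four polynomials under the Armijo rule (Section 1).

(v) For $1\le k<2$, bounded Armijo sequences have finite length when the pieces are convex and $\psi$ is semi-algebraic, or when the pieces are finitely many polynomials. For $k=2$ and convex pieces, their length grows at most logarithmically in the accuracy attained, and the problem in (i) attains this order (Theorem 5.1).

### 0.3. Outline and Bibliographical Notes

Section 1 contains the polynomial examples, and Section 2 collects auxiliary facts. The main construction is given in Section 3 and applied in Section 4. Section 5 proves the matching positive results.

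For convergence of descent methods on analytic and semi-algebraic problems, see [Abs.1, Att.1, Bol.1]. The closest positive result is Theorem 2.2 of Pauwels [Pau.1]. It treats $\psi=g\circ F$, with $g$ finite and convex, $F$ of class $C^2$, and both definable. It shows that bounded sequences have finite length when the direction with $k=1$ is used with backtracking on the proximal weight. All our semi-algebraic examples have this form: $g$ is a finite maximum or the support function of $Y$, and $F$ is polynomial. The summation and curve selection arguments of Section 5 are standard in this literature (see also [Kur.1]). We use them to cover the range $1<k<2$.

The closest negative results are those of Bolte and Pauwels [Bol.2], which include steepest descent with exact line search, and of Bolte, Combettes and Pauwels [Bol.3] on the Frank–Wolfe method. Their smooth convex costs are interpolated from infinite families of polygons, are not claimed to be semi-algebraic, and are adapted to particular step length rules. The zigzag in our Example 1.1 resembles that of Counterexample 3.5 in [Bol.3]. Nonconvergent subgradient sequences for nonconvex functions appear in [Dan.1, Rio.1]. We know of no earlier convex semi-algebraic example that defeats all monotone step length rules for Polak's method.

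The idea of showing that a class of systems admits arbitrary dynamics has a well known precedent in Smale [Sma.1]. Taking a maximum of one minorant per prescribed point is a familiar device of convex interpolation. Here it is used to prescribe the solution of (0.1.3), with minorants that are inactive at every iterate.

## 1. POLYNOMIAL EXAMPLES

In this section the pieces are denoted by $f^j$, and the corresponding vectors in (0.1.2) by $\bar\xi_j$. The constants in $O(\cdot)$ are absolute.

### 1.1. The Exact Rule

**Example 1.1.** For $x=(u,w)\in\mathbb R^2$, let

$$f^1=w^2(1+4u^2),\qquad f^2=-w,\qquad f^3=16u^2-1. \tag{1.1.1}$$

The set of minimizers is $[-\frac14,\frac14]\times\{0\}$. All three pieces are convex on the strip $12u^2\le1$, which contains the level set $\{\psi\le\frac13\}$. Let $\Gamma\triangleq\{x\mid w>0,\ f^1(x)=f^3(x)\}$. ■

**Proposition 1.1.** Let $x_0\in\Gamma$, with $w_0$ sufficiently small. Then Polak's method with the exact rule has the two accumulation points $(\pm\frac14,0)$.

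**Proof.** Let $x\in\Gamma$ with $w$ small. By symmetry we may assume that $u>0$, so that $u=\frac14+O(w^2)$ and

$$\bar\xi_1=\big(0,\ 2w^2+O(w^4),\ \tfrac52w+O(w^3)\big),\quad \bar\xi_2=\big(w+O(w^2),0,-1\big),\quad \bar\xi_3=(0,32u,0).$$

Let $\bar\xi=(\xi^0,\xi_u,\xi_w)=(1-\mu)\bar\xi_1+\mu\bar\xi_2$ be the point of least norm on the line through $\bar\xi_1$ and $\bar\xi_2$. Then

$$\mu=\frac{\langle\bar\xi_1,\bar\xi_1-\bar\xi_2\rangle}{\|\bar\xi_1-\bar\xi_2\|^2}=\tfrac52w+O(w^2)\in(0,1).$$

Hence $\xi^0=\frac52w^2+O(w^3)$ and $\xi_u=2w^2+O(w^3)$. Comparison with the point of the line whose last coordinate vanishes gives $\|\bar\xi\|=O(w^2)$. The identity $\langle\bar\xi,\bar\xi_2\rangle=\|\bar\xi\|^2$ now gives $\xi_w=\frac52w^3+O(w^4)$. Since $\langle\bar\xi,\bar\xi_3\rangle=16w^2+O(w^3)$, condition (0.1.5) holds.

The search ray is therefore $x(t)=(u-ct,(1-t)w)$, $t\ge0$, with $c=\frac45+O(w)$. Because $8|v|\le2(1+4v^2)$ for all $v$, we have

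$$\tfrac{d}{dt}\log f^1(x(t))\le-2+2c<0\qquad\text{for } t\in[0,\tfrac34].$$

The function $f^3(x(t))$ is increasing for $t\ge\frac12$. It is negative at $t=\frac12$ and exceeds $f^1(x(t))$ at $t=\frac34$. Thus the two functions cross at some $t^*\in(\frac12,\frac34)$. Since $f^2(x(t^*))<0$, this is the unique minimizer of $\psi$ on the ray.

The next iterate therefore lies in $\Gamma$, with the sign of $u$ reversed and $w$ at least halved. The result follows by induction. ■

### 1.2. The Armijo Rule

**Example 1.2.** For $x=(u,r,q,z)\in\mathbb R^4$, let $Q\triangleq q+uz^2$ and

$$\begin{aligned}f^1&=r+uQ+z^2\big(1-\tfrac12(r+uq)\big), & f^2&=f^1-2(r-Q),\\ f^3&=f^1-2(r+Q), & f^4&=\|x\|^2-1.\end{aligned} \tag{1.2.1}$$

The maximum of the first three pieces is

$$uQ+|Q|+\big|r-|Q|\big|+z^2\big(1-\tfrac12(r+uq)\big),$$

which is nonnegative on the unit ball. Hence $\psi$ is coercive and nonnegative, and the points $(u,0,0,0)$ with $|u|\le1$ are global minimizers. ■

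**Proposition 1.2.** There is a nonempty open set of starting points from which Polak's method with the Armijo rule, for any $\alpha,\beta\in(0,1)$, generates a bounded sequence that does not converge, although $\psi(x_i)\to0$.

**Proof.** Let $\eta\triangleq Q/r$ and $\zeta\triangleq|z|/r$. Consider the region

$$0<r\le\bar r,\qquad |u|\le\tfrac12,\qquad|\eta|\le\tfrac12,\qquad\zeta\le\tfrac14, \tag{1.2.2}$$

with $\bar r$ small. In this region $\psi=f^1$.

(a) *The search direction.* The affine combination of $\bar\xi_1,\bar\xi_2,\bar\xi_3$ with weights $1-\frac a2$, $\frac{a-b}4$, $\frac{a+b}4$ has $\xi^0=ar+bQ$ and $\xi=\nabla f^1-a\nabla r-b\nabla Q$. In components,

$$\begin{aligned}\xi_u&=Q+(u-b)z^2-\tfrac12qz^2, & \xi_r&=1-a-\tfrac12z^2,\\ \xi_q&=u-b-\tfrac12uz^2, & \xi_z&=2uz(u-b)+z(2-r-uq).\end{aligned}$$

Choose $(a,b)$ to minimize $\|\bar\xi\|$. Comparison with $(a,b)=(1,u)$ gives $\|\bar\xi\|=O(r)$. The normal equations are

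$$\xi_r=\xi^0r,\qquad\langle\xi,\nabla Q\rangle=\xi^0Q. \tag{1.2.3}$$

They imply that $\xi_r,\xi_q=O(r^2)$, and hence that $a=1+O(r^2)$ and $b=u+O(r^2)$. Thus the three weights are positive, and

$$\xi^0=r+uQ+O(r^3),\qquad\xi_u=Q+O(r^3),\qquad\xi_z=(2-\xi^0)z+O(r^3).$$

Furthermore,

$$\langle\bar\xi,\bar\xi_4\rangle=(r+uQ)(1-u^2)+2uQ+O(r^2)\ge\tfrac1{16}r-O(r^2).$$

Hence (0.1.5) holds, and $h(x)=-\xi$.

(b) *The step length.* Let $x^+=x-\xi$. By (1.2.3) and Taylor's formula for $Q$,

$$\begin{aligned}r^+&=(1-\xi^0)r, & z^+&=-(1-\xi^0)z+O(r^3),\\ u^+&=u-Q+O(r^3), & Q^+&=(1-\xi^0)Q+4uz^2+O(r^3).\end{aligned} \tag{1.2.4}$$

The piece $f^1$ is still the largest at $x^+$, so

$$\psi(x^+)-\psi(x)=-(\xi^0)^2-Q^2+4u^2z^2+O(r^3).$$

Since $2\Theta(x)=(\xi^0)^2+Q^2+4z^2+O(r^3)$, we obtain

$$\psi(x^+)-\psi(x)+\Theta(x)\le\big(-\tfrac9{32}+\tfrac3{16}\big)r^2+O(r^3)<0.$$

Thus the Armijo rule accepts $\lambda=1$.

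(c) *The iterates.* By (1.2.4),

$$u^+=u-r\eta+O(r^2),\qquad\eta^+=\eta+4r\zeta^2u+O(r^2),\qquad\zeta^+=\zeta+O(r^2). \tag{1.2.5}$$

Consequently $E\triangleq\eta^2+4\zeta^2u^2$ changes by $O(r^2)$ in one step. We also have $\frac12r^2\le r-r^+\le2r^2$. Hence, as long as steps are taken from (1.2.2), the total changes in $\zeta$ and $E$ are $O(r_0)$.

Start with $\frac18<\zeta_0<\frac15$, $\frac1{400}<E_0<\frac1{200}$ and $r_0$ sufficiently small. By induction,

$$\tfrac1{10}\le\zeta_i\le\tfrac14,\qquad\tfrac1{800}\le E_i\le\tfrac1{100}\qquad\forall\, i,$$

because these bounds imply those on $u$, $\eta$ and $\zeta$ in (1.2.2). It follows that $r_i\to0$, that $\sum r_i=\infty$, and that $\psi(x_i)\to0$.

Suppose that $u_i\to\hat u$. If $\hat u\ne0$, then (1.2.5) makes $\eta_i$ unbounded. If $\hat u=0$, then the lower bound on $E_i$ eventually keeps $|\eta_i|$ away from zero. Since $\eta_{i+1}-\eta_i\to0$, the sign of $\eta_i$ is then eventually constant, and (1.2.5) makes $u_i$ unbounded. Both cases contradict (1.2.2). ■

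## 2. PRELIMINARY RESULTS

The first lemma is the symmetric secant formula of Powell [Pow.1].

**Lemma 2.1.** Let $c\ne0$ and $g$ be vectors, and let $e=g-\frac12c$. The symmetric matrix

$$B=\tfrac12I+\frac{ec^T+ce^T}{\|c\|^2}-\frac{\langle e,c\rangle\,cc^T}{\|c\|^4}$$

satisfies $Bc=g$ and $\|B-\frac12I\|\le3\|e\|/\|c\|$.

**Proof.** Multiplication gives $Bc=\frac12c+e$. Each of the three rank one terms has norm at most $\|e\|/\|c\|$. ■

**Lemma 2.2.** Let $k\in[1,2]$, and let $\{x_i\}$ be a bounded sequence generated with $h_k$ and the Armijo rule. Then $x_{i+1}-x_i\to0$, and every accumulation point $\hat x$ satisfies $0\in\partial\psi(\hat x)$.

**Proof.** Let $(\xi^0,\xi)$ solve (0.1.3) at $x=x_i$. Let $\sigma=(\xi^0)^{k-1}$, with $\sigma=1$ when $k=1$, and let $a_y=\psi(x)-\varphi(x,y)$. Optimality gives

$$\sigma a_y+\langle\xi,\nabla_x\varphi(x,y)\rangle\ge\sigma\xi^0+\|\xi\|^2\ge\Theta_k(x)+\tfrac12\|\xi\|^2.$$

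Hence, for $\lambda\in[0,1]$ and a Lipschitz constant $L$ independent of $i$ and $y$,

$$\varphi(x-\lambda\xi,y)\le\psi(x)-\lambda\Theta_k(x)-(1-\lambda\sigma)a_y-\tfrac12\lambda(1-L\lambda)\|\xi\|^2.$$

Since $\sigma$ is bounded along the sequence, $\inf_i\lambda_i>0$. Therefore $\sum\Theta_k(x_i)<\infty$, and $\|x_{i+1}-x_i\|^2\le2\Theta_k(x_i)\to0$. By continuity of $\bar G\psi$, we get $0\in\bar G\psi(\hat x)$. This is equivalent to $0\in\partial\psi(\hat x)$ [Pol.1, Proposition 5.1 and Example 5.2]. ■

We also need the following standard facts (see [Boc.1, Dri.1]).

**Proposition 2.1.**

(a) Let $f$ and $g$ be continuous semi-algebraic functions on a compact semi-algebraic set, with $f^{-1}(0)\subset g^{-1}(0)$. Then $|g|\le C|f|^\theta$ for some $C$ and some $\theta\in(0,1)$.

(b) A semi-algebraic point-to-set map with nonempty values has a semi-algebraic selection.

(c) A bounded semi-algebraic function $g$ on $(0,t_0)$ has a convergent Puiseux expansion at $0$. In particular, there are $C$ and $\gamma\in(0,1)$ such that $t|g'(t)|\le C|g(t)|$ and $|g'(t)|\le Ct^{-\gamma}$ for all small $t>0$. ■

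## 3. CONVEX PROBLEMS I: PRESCRIBING THE SEARCH DIRECTION

We write $x=(u,w)\in\mathbb R^n\times\mathbb R^m$. Near the iterates the cost will be $\|w\|^2$, so that $u$ measures position along the solution set. Our aim is to make $h(x)$ point from $x$ to a prescribed target $T(x)$. Let

$$Z\triangleq\{(u,w)\mid\|u\|\le\varepsilon,\ 0<\|w\|\le\varepsilon\},\qquad S(x)\triangleq\operatorname{diag}(4\|w\|I_n,\ I_m).$$

**Definition 3.1.** Let $D\subset Z$ be nonempty. A map $T:D\to\mathbb R^{n+m}$ is *admissible* if, for all $x,x'\in D$,

$$\|S(x)T(x)\|\le\varepsilon\|w\|, \tag{3.1a}$$

$$\|S(x')(T(x)-T(x'))\|\le\varepsilon\|S(x')(x-x')\|. \tag{3.1b}$$

■

No symmetry or integrability condition is imposed on $T$.

**Theorem 3.1.** There is an absolute constant $\varepsilon\in(0,\frac18]$ with the following property. For every admissible $T:D\to\mathbb R^{n+m}$, there is a convex quadratic problem such that

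(a) $\psi$ is coercive and $\psi(u,w)\ge\|w\|^2$, with equality whenever $\|u\|\le\varepsilon$;

(b) for all $x\in D$,

$$h(x)=8\|w\|^2\,(T(x)-x),\qquad\Theta(x)=2\|w\|^4; \tag{3.2}$$

(c) the problem is semi-algebraic if $D$ and $T$ are.

**Proof.** The constants in $O(\cdot)$ below are absolute, and $\varepsilon$ is taken small relative to them. We shall repeatedly use the inequality $4\|w\|\,\|v\|\le\|S(x)v\|$, valid for all $v$ and all $x\in Z$.

*Step 1: the pieces.* For $x\in D$, let

$$b=4(T(x)-x),\qquad s=\sqrt{1-\|b\|^2},\qquad\nu=(s,-b),$$

$$p=-2(2-s)(0,w)+2s\|w\|^2b. \tag{3.3}$$

By (3.1a), $\|T(x)\|\le\varepsilon/4$. Hence $\|b\|\le7\varepsilon$, $s=1-O(\varepsilon^2)$, and $\nu$ is a unit vector. With $S=S(x)$, we have

$$Sb=-4(0,w)+O(\varepsilon\|w\|),\qquad S^{-1}p=-2(0,w)+O(\varepsilon\|w\|).$$

Apply Lemma 2.1 with $c=Sb$ and $g=S^{-1}p$, and let $A=SBS$. Then

$$Ab=p,\qquad\|B-\tfrac12I\|=O(\varepsilon). \tag{3.4}$$

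In particular, $A$ is positive definite.

We mark with a prime the quantities belonging to a point $x'\in D$. To this point we assign the strictly convex quadratic

$$f_{x'}(x)\triangleq(1-2s')\|w'\|^2-2\|w'\|^2\langle b',\delta\rangle+\tfrac12\langle A'\delta,\delta\rangle,\qquad\delta=(\delta_u,\delta_w)\triangleq x-x'. \tag{3.5}$$

Let $Y$ consist of the polynomial $\|w\|^2$ and the closure of $\{f_{x'}\}_{x'\in D}$. The coefficients in (3.5) are bounded, so $Y$ is a compact set of convex polynomials. Every operation used preserves semi-algebraicity, which proves (c).

In the remaining steps we write

$$r\triangleq\|S'\delta\|,\qquad\text{so that}\qquad r^2=16\|w'\|^2\|\delta_u\|^2+\|\delta_w\|^2.$$

*Step 2: the cost.* If $\|u\|\le\varepsilon$, then $r^2\le(2+64\varepsilon^2)\|w'\|^2+2\|w\|^2$. The linear term in (3.5) is $O(\varepsilon\|w'\|r)$. Therefore

$$\begin{aligned}f_{x'}(x)&\le(-1+O(\varepsilon))\|w'\|^2+(\tfrac14+O(\varepsilon))r^2\\&\le(-\tfrac12+O(\varepsilon))\|w'\|^2+(\tfrac12+O(\varepsilon))\|w\|^2\le\|w\|^2.\end{aligned}$$

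This inequality passes to the closure. Since each $f_{x'}$ is coercive, (a) follows.

*Step 3: an identity.* Fix $x\in D$. By (a), the vector in (0.1.2) belonging to $f_{x'}$ is

$$\bar\xi_{x'}(x)=2\|w'\|^2\nu'+\Big(\|w\|^2-\|w'\|^2+2\|w'\|^2\langle b',\delta\rangle-\tfrac12\langle A'\delta,\delta\rangle,\ \ A'\delta\Big). \tag{3.6}$$

In particular, $\bar\xi_x(x)=2\|w\|^2\nu$. Both formulas in (3.2) follow if this vector has least norm in $\bar G\psi(x)$. By (0.1.5), it suffices to prove that

$$\langle\nu,\bar\xi_y(x)\rangle\ge2\|w\|^2\qquad\forall\,y\in Y. \tag{3.7}$$

For the piece $\|w\|^2$, the left side is $-2\langle b,(0,w)\rangle\ge8(1-\varepsilon)\|w\|^2$, by (3.1a). By continuity, it remains to treat the pieces $f_{x'}$.

Take the inner product of (3.6) with $\nu$, and substitute

$$\langle\nu,\nu'\rangle=1-\tfrac12\|\nu-\nu'\|^2,\qquad\|w\|^2-\|w'\|^2=2\langle w',\delta_w\rangle+\|\delta_w\|^2,$$

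$$\langle b,A'\delta\rangle=\langle b-b',A'\delta\rangle+\langle p',\delta\rangle.$$

The choice (3.3) cancels the terms of first order in $\delta$, and leaves

$$\begin{aligned}\langle\nu,\bar\xi_{x'}(x)\rangle-2\|w\|^2={}&-\langle b-b',A'\delta\rangle-\tfrac s2\langle A'\delta,\delta\rangle\\&-\Big[\|w'\|^2\|\nu-\nu'\|^2+(2-s)\|\delta_w\|^2\Big]\\&+2(s-s')\Big(\langle w',\delta_w\rangle+\|w'\|^2\langle b',\delta\rangle\Big).\end{aligned} \tag{3.8}$$

*Step 4: the sign of (3.8).* The following estimates hold for all $x,x'\in D$, however far apart.

By (3.1b), $S'(b-b')=-4S'\delta+O(\varepsilon r)$. Hence, by (3.4), the first line on the right of (3.8) equals $(2-\frac14+O(\varepsilon))r^2$.

Next, (3.1b) and $\|w'\|\le\varepsilon$ give

$$\|w'\|\,\|b-b'\|\le4\|w'\|\,\|\delta_u\|+5\varepsilon r.$$

Moreover,

$$|s-s'|=\frac{\big|\|b\|^2-\|b'\|^2\big|}{s+s'}=O(\varepsilon\|b-b'\|),$$

so that $\|w'\|\,|s-s'|=O(\varepsilon r)$. It follows that the square bracket in (3.8) is at most

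$$16\|w'\|^2\|\delta_u\|^2+\|\delta_w\|^2+O(\varepsilon r^2)=(1+O(\varepsilon))r^2,$$

and that the last line is $O(\varepsilon r^2)$.

Altogether, (3.8) is at least $(\frac34-O(\varepsilon))r^2\ge0$. This proves (3.7), and hence (b). ■

From now on $\varepsilon$ is the constant of Theorem 3.1. By (3.2), a step of length $\lambda$ from $x\in D$ leads to

$$x^+=(1-t)x+tT(x),\qquad t=8\lambda\|w\|^2. \tag{3.9}$$

**Corollary 3.1.** At every $x\in D$, the Armijo rule accepts $\lambda=1$, for all $\alpha,\beta\in(0,1)$. The new point satisfies $\|u^+\|\le\varepsilon$ and $\|w^+\|^2\le\|w\|^2-4\|w\|^4$.

**Proof.** Here $t=8\|w\|^2\le\frac18$. Hence $\|u^+\|\le\varepsilon$, and (3.1a) gives $\|w^+\|\le(1-t/2)\|w\|$. Therefore

$$\psi(x^+)=\|w^+\|^2\le(1-t/2)\|w\|^2=\psi(x)-2\Theta(x).\qquad■$$

We shall obtain admissible maps from the following class of functions.

**Definition 3.2.** Let $W\subset\{w\mid0<\|w\|\le\varepsilon\}$. A function $P$ on $W$ is *moderate with constant $\ell$* if, for all $w,w'\in W$,

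$$\|P(w)\|\le\ell,\qquad\|w'\|\,\|P(w)-P(w')\|\le\ell\|w-w'\|.\qquad■$$

The functions $\|w\|$ and $w/\|w\|$ are moderate with constant 2. A bounded Lipschitz function of moderate functions is moderate.

**Lemma 3.1.** Let $P:W\to\mathbb R^n$ and $H:W\to\mathbb R^m$ be moderate with constant $\ell\le\varepsilon/5$. Then $T(u,w)\triangleq(P(w),\|w\|H(w))$ is admissible on $D=\{(u,w)\mid\|u\|\le\varepsilon,\ w\in W\}$.

**Proof.** We have $\|S(x)T(x)\|\le\sqrt{17}\,\ell\|w\|$. The two blocks of $S(x')(T(x)-T(x'))$ have norms at most $4\ell\|w-w'\|$ and $2\ell\|w-w'\|$. Both parts of (3.1) follow. ■

**Remark 3.1.** The point of least norm found above comes from a single piece, whose value is within $2\psi(x)$ of the maximum. Hence (3.2) also holds for the reduced map (6.3a) of [Pol.1], as soon as $2\psi(x)$ is below the fixed activity threshold of that map. ■

## 4. CONVEX PROBLEMS II: BEHAVIOR OF THE ITERATES

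We begin by showing that a better monotone line search cannot restore convergence.

**Definition 4.1.** A *descent sequence* is a sequence satisfying $x_{i+1}=x_i+\lambda_ih(x_i)$, with arbitrary $\lambda_i\ge0$ such that $\psi(x_{i+1})\le\psi(x_i)$. ■

**Theorem 4.1.** There are a coercive, semi-algebraic, convex quadratic problem on $\mathbb R\times\mathbb R^2$ with minimum value $0$, and constants $c,C>0$, such that every descent sequence with $x_0\in Z$ has the following properties.

(a) It remains in $Z$, and

$$\sum_{i<N}\|x_{i+1}-x_i\|\ge c\log\frac{\psi(x_0)}{\psi(x_N)}-C\qquad\forall\,N. \tag{4.1}$$

(b) If $\psi(x_i)\to0$, then $\overline{\lim}\,u_i-\underline{\lim}\,u_i\ge c$.

In particular, no such sequence converges to a minimizer.

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $j$. Let $\kappa=\varepsilon/10$ and

$$T(u,w)\triangleq\big(\kappa^3\operatorname{Re}w/|w|,\ \ j\kappa w\big).$$

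By Lemma 3.1, $T$ is admissible on $Z$. Take the problem given by Theorem 3.1. With $t_i$ as in (3.9) and $\vartheta_i$ an argument of $w_i$, a step from $x_i\in Z$ has the form

$$u_{i+1}=(1-t_i)u_i+t_i\kappa^3\cos\vartheta_i,\qquad w_{i+1}=g(t_i)w_i,\qquad g(t)\triangleq1-t+j\kappa t. \tag{4.2}$$

*Invariance of $Z$.* Since $|w_{i+1}|^2\le\psi(x_{i+1})\le|w_i|^2$, we have $|g(t_i)|\le1$. This means that $t_i\le\bar t\triangleq2/(1+\kappa^2)$. The function $g$ has no real zero, so $w_{i+1}\neq0$. If $t_i\le1$, then $|u_{i+1}|\le\varepsilon$ by convexity. If $1<t_i\le\bar t$, then

$$|u_{i+1}|\le(t_i-1)\varepsilon+t_i\kappa^2\varepsilon\le\varepsilon.$$

Thus $x_{i+1}\in Z$.

*Rotation of $w$.* On $[0,\bar t]$, the function $\omega(t)\triangleq\arg g(t)$ satisfies $\omega(0)=0$ and $\omega'=\kappa/|g|^2\ge\kappa$. Since $\operatorname{Im}g(\bar t)>0$, we can write $\omega(\bar t)=\pi-2\chi$ with $\chi\in(0,\pi/2)$. Because $|g|$ is bounded away from zero, there is an $L$ such that

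$$\omega(t)\le Lt,\qquad-\log|g(t)|\le L\omega(t)\qquad\forall\,t\in[0,\bar t].$$

Choose the arguments so that $\vartheta_{i+1}=\vartheta_i+\omega(t_i)$. Then

$$0\le\vartheta_{i+1}-\vartheta_i\le\pi-2\chi,\qquad\vartheta_N-\vartheta_0\ge\frac1{2L}\log\frac{\psi(x_0)}{\psi(x_N)}. \tag{4.3}$$

*Oscillation of $u$.* Let $U_i=u_i/\kappa^3$ and $\sigma=\sin(\chi/2)$. We claim that if $\vartheta_b-\vartheta_a\ge3\pi$, then

$$\operatorname{diam}\{U_a,\dots,U_b\}\ge\min\Big\{\frac\sigma2,\ \frac{\sigma\chi}{2L}\Big\}. \tag{4.4}$$

For an integer $l$, let $J_l$ be the closed interval of length $\pi-\chi$ centered at $l\pi$. On $J_l$ we have $(-1)^l\cos\vartheta\ge\sigma$. The interval $(\vartheta_a,\vartheta_b)$ contains a $J_l$ of each parity, so we can choose one with $(-1)^lU_a\le0$. We may assume that the diameter in (4.4) is less than $\sigma/2$. Then $(-1)^lU_i\le\sigma/2$ for $a\le i\le b$.

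By (4.3), the indices with $\vartheta_i\in J_l$ form a nonempty block $i_1,\dots,i_2$, and $\vartheta_{i_1}$ is within $\pi-2\chi$ of the left end of $J_l$. Hence $\vartheta_{i_2+1}-\vartheta_{i_1}\ge\chi$, and so $\sum_{i=i_1}^{i_2}t_i\ge\chi/L$. Now (4.2) gives

$$(-1)^l(U_{i_2+1}-U_{i_1})=\sum_{i=i_1}^{i_2}t_i(-1)^l(\cos\vartheta_i-U_i)\ge\frac{\sigma\chi}{2L},$$

which proves (4.4).

Each step turns $w$ by less than $\pi$. Therefore the range $0,\dots,N$ contains at least $\lfloor(\vartheta_N-\vartheta_0)/(4\pi)\rfloor$ consecutive index intervals to which (4.4) applies. Together with (4.3), this proves (4.1). If $\psi(x_i)\to0$, there are infinitely many such intervals, which proves (b). ■

Under the exact and Armijo rules, $\psi(x_i)\to0$ on this problem by Polak's theorems, so (b) applies to both. For these two rules, much more general motion along the solution set can be prescribed.

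**Theorem 4.2.** Let $K\subset\mathbb R^n$ be nonempty and compact, and let $F:K\to K$ be Lipschitz. There are $\kappa>0$ and a coercive convex quadratic problem on $\mathbb R^n\times\mathbb R^{2n+2}$ with the following property. For every $\eta\in K$, there is a starting point from which Polak's method with the exact rule gives

$$u_i=\kappa F^i(\eta)\qquad\forall\,i\ge0,$$

while $\psi(x_i)$ decreases geometrically to its minimum. The problem is semi-algebraic if $K$ and $F$ are.

**Proof.** After rescaling, we may assume that $\|\eta\|\le\frac12$ on $K$. Let

$$e(\eta)\triangleq\frac{(1,\eta)}{\|(1,\eta)\|},\qquad c(\eta)\triangleq\langle e(\eta),e(F(\eta))\rangle\ge\tfrac35.$$

Identify $\mathbb R^{2n+2}$ with $\mathbb C^{n+1}$, and let

$$W\triangleq\{\zeta e(\eta)\mid\eta\in K,\ \zeta\in\mathbb C,\ 0<|\zeta|\le\varepsilon\}.$$

On $W$, the first coordinate of $w/\|w\|$ has modulus at least $2/\sqrt5$. Hence $\eta$ and $\zeta/|\zeta|$ are Lipschitz functions of $w/\|w\|$. For $0<\kappa\le\varepsilon$, define

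$$T(u,\zeta e(\eta))\triangleq\big(\kappa F(\eta),\ \kappa\mu(\eta)\,\zeta\,e(F(\eta))\big),\qquad\mu(\eta)\triangleq\frac{\kappa}{c(\eta)}+j\sqrt{1-\frac{\kappa^2}{c(\eta)^2}}.$$

The function $\mu$ has modulus one and is Lipschitz, uniformly in $\kappa$. Thus $T$ has the form in Lemma 3.1, with constants at most a fixed multiple of $\kappa$. Fix $\kappa$ small enough for $T$ to be admissible, and apply Theorem 3.1.

Write $T(x)=(u^+,w^+)$. In the real inner product,

$$\langle w^+,w\rangle=\kappa|\zeta|^2c(\eta)\operatorname{Re}\mu(\eta)=\kappa^2|\zeta|^2=\|w^+\|^2.$$

Hence $t=1$ is the unique minimizer of $\|(1-t)w+tw^+\|^2$. By Theorem 3.1(a), this function is a lower bound for $\psi$ along the ray (3.9), and the two agree at $t=1$. Therefore the exact rule gives $x_{i+1}=T(x_i)\in D$.

From $x_0=(\kappa\eta,\varepsilon e(\eta))$ we obtain $u_i=\kappa F^i(\eta)$ and $\psi(x_i)=\varepsilon^2\kappa^{2i}$. ■

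For example, the choice $F(\eta)=4\eta(1-\eta)$ on $[0,1]$ gives a semi-algebraic convex problem in five variables. Its cost converges linearly while one design variable follows the chaotic logistic map.

**Theorem 4.3.** Let $X$ be a Lipschitz vector field on $\mathbb R^n$, with flow $\Phi_\tau$, and let $K$ be a nonempty, compact, forward invariant set. There are $\kappa>0$ and a coercive convex quadratic problem on $\mathbb R^n\times\mathbb R^{n+1}$ with the following property. For every $\eta\in K$, there is a starting point from which Polak's method with the Armijo rule gives

$$u_i=\kappa\Phi_{\tau_i}(\eta),\qquad\text{where }\ \tau_0=0,\quad\tau_i\uparrow\infty,\quad\tau_{i+1}-\tau_i\to0.$$

**Proof.** Let $W$ be the set of vectors $w=\rho(1,\eta)$ with $\rho>0$, $\eta\in K$ and $\|w\|\le\varepsilon$. The functions $\eta$, $\rho/\|w\|$ and $t\triangleq8\|w\|^2$ are moderate on $W$. For $\kappa\in(0,1]$, let

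$$V(\eta,t)\triangleq\int_0^1X(\Phi_{\kappa ts}(\eta))\,ds,$$

so that $\eta^+\triangleq\Phi_{\kappa t}(\eta)=\eta+\kappa tV$. By Gronwall's inequality, $V$ is bounded and Lipschitz on $K\times[0,1]$, uniformly in $\kappa$. By Lemma 3.1, the map

$$T(u,w)\triangleq\big(\kappa(\eta+\kappa V),\ \ \kappa(1-t)\rho\,(0,V)\big)$$

is admissible for small $\kappa$. Fix such a $\kappa$, with $\kappa\|\eta\|\le\varepsilon$ on $K$, and apply Theorem 3.1.

By Corollary 3.1 and (3.9), one iteration takes $(\kappa\eta,\rho(1,\eta))$ to $(\kappa\eta^+,(1-t)\rho(1,\eta^+))$, which is again in $D$. Corollary 3.1 also gives $w_i\to0$. Hence $t_i\to0$ and $\prod(1-t_i)=0$, so that $\sum t_i=\infty$. The result holds with $\tau_i=\kappa\sum_{l<i}t_l$. ■

**Theorem 4.4.** Consider Polak's method with the Armijo rule.

(a) The accumulation points of any bounded sequence of iterates form a nonempty compact connected set.

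(b) Let $K\subset\mathbb R^n$ be any nonempty compact connected set. There are $\kappa>0$ and a coercive convex quadratic problem on $\mathbb R^n\times\mathbb R$ such that, for every $x_0\in Z$ with $w_0>0$, the set of accumulation points is $\kappa K\times\{0\}$.

**Proof.** (a) By Lemma 2.2, $x_{i+1}-x_i\to0$. A bounded sequence with this property has a connected set of accumulation points.

(b) For $N=1,2,\dots$ in turn, run through a finite $1/N$-net of $K$ by steps shorter than $1/N$, staying in $K$. This is possible because $K$ is connected. We obtain points $p_l\in K$ with $p_{l+1}-p_l\to0$, whose accumulation set is $K$. Let $\gamma:[0,\infty)\to\mathbb R^n$ be the piecewise linear curve with $\gamma(l)=p_l$. It is bounded and Lipschitz, and its speed tends to zero.

The function $\gamma(\log(\varepsilon/w))$ is moderate on $W=(0,\varepsilon]$. Indeed, if $w\ge w'/2$, then $w'|\log(w/w')|\le2|w-w'|$. If $w<w'/2$, then $w'\le2|w-w'|$, and boundedness suffices. Hence Lemma 3.1 and Theorem 3.1 apply to

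$$P(w)=\kappa\gamma(\log(\varepsilon/w)),\qquad H=0,$$

for small $\kappa$. By Corollary 3.1, the iteration is

$$w_{i+1}=(1-t_i)w_i,\qquad u_{i+1}=(1-t_i)u_i+t_iP(w_i),\qquad t_i=8w_i^2.$$

As in the preceding proof, $w_i\to0$, $t_i\to0$ and $\sum t_i=\infty$. The numbers $\log(\varepsilon/w_i)$ tend to infinity with increments at most $2t_i$. Therefore the accumulation set of $\{P(w_i)\}$ is $\kappa K$, and $P(w_{i+1})-P(w_i)=o(t_i)$.

The errors $e_i=u_i-P(w_i)$ satisfy $\|e_{i+1}\|\le(1-t_i)\|e_i\|+o(t_i)$. Since $\sum t_i=\infty$, they tend to zero. ■

## 5. SHARPNESS OF THE EXPONENT AND OF THE LENGTH BOUND

We now show that, under the Armijo rule, the nonconvergence in Proposition 1.2 and Theorem 4.1 cannot occur for any exponent in $[1,2)$. We also show that (4.1) has the correct order.

**Theorem 5.1.** Let $\{x_i\}$ be a bounded sequence generated with $h_k$ and the Armijo rule. Let $\hat\psi=\lim\psi(x_i)$ and $\Delta_i=\psi(x_i)-\hat\psi$.

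(a) Let $1\le k<2$. Suppose either that the pieces are convex and $\psi$ is semi-algebraic, or that the pieces are finitely many polynomials. Then $\sum\|x_{i+1}-x_i\|<\infty$, and $x_i$ converges to a stationary point.

(b) Let $k=2$, and suppose that the pieces are convex. Then there is a $C$, independent of $N$, such that whenever $\Delta_N>0$,

$$\sum_{i<N}\|x_{i+1}-x_i\|\le C\log(\Delta_0/\Delta_N).$$

**Proof.** If $\Delta_i=0$ for some $i$, the sequence is constant from that index on. We therefore consider only indices with $\Delta_i>0$. Suppose that

$$\Theta_k(x_i)^{1/2}\ge c\,\Delta_i^\gamma \tag{5.1}$$

for some $c,\gamma>0$. Then the Armijo inequality gives

$$\|x_{i+1}-x_i\|\le\lambda_i\sqrt{2\Theta_k(x_i)}\le\frac{\sqrt2}{\alpha c}\,\frac{\Delta_i-\Delta_{i+1}}{\Delta_i^\gamma}\le\frac{\sqrt2}{\alpha c}\int_{\Delta_{i+1}}^{\Delta_i}t^{-\gamma}dt.$$

In view of Lemma 2.2, part (a) follows if (5.1) holds for large $i$ with $\gamma<1$. Part (b) follows if it holds for all $i$ with $\gamma=1$. Below, $(\xi^0,\xi)$ denotes the solution of (0.1.3) at $x_i$.

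*Convex pieces.* By Lemma 2.2, the set $M$ of minimizers is nonempty, and $\hat\psi$ is the minimum value. Convexity of the pieces gives $\hat\psi\ge\psi(x_i)-\xi^0+\langle\xi,\hat x-x_i\rangle$ for every $\hat x\in M$. Hence

$$\Delta_i\le\xi^0+\|\xi\|\operatorname{dist}(x_i,M). \tag{5.2}$$

For $k=2$, boundedness of the sequence now gives (5.1) with $\gamma=1$. This proves (b).

If $\psi$ is semi-algebraic, Proposition 2.1(a) gives $\operatorname{dist}(x_i,M)\le C\Delta_i^\theta$ with $\theta\in(0,1)$. By (5.2), either $\xi^0\ge\Delta_i/2$ or $\|\xi\|\ge\Delta_i^{1-\theta}/(2C)$. Thus (5.1) holds for large $i$ with $\gamma=\max\{k/2,1-\theta\}$, which is less than one when $k<2$.

*Polynomial pieces $f^j$.* Fix a rational $p\in(1,2/k)$ and a closed ball containing the sequence. For $t>0$, let $N_t$ be the compact set of pairs $(x,\mu)$, with $x$ in this ball and $\mu$ in the unit simplex, such that

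$$\psi(x)=\hat\psi+t,\qquad\sum_j\mu^j\big(\psi(x)-f^j(x)\big)\le t^p.$$

By semi-algebraicity, $N_t$ is either empty for all small $t$ or nonempty for all small $t$. In the first case, $\xi^0>\Delta_i^p$ for large $i$, and (5.1) holds with $\gamma=pk/2<1$.

In the second case, Proposition 2.1(b) provides a semi-algebraic selection $(x(t),\mu(t))\in N_t$ that minimizes the norm of $v=\sum_j\mu^j\nabla f^j(x)$. Let $a^j(t)\triangleq\hat\psi+t-f^j(x(t))\ge0$. By Proposition 2.1(c), for small $t$,

$$\langle v(t),x'(t)\rangle=1-\sum_j\mu^j(t)\,(a^j)'(t)\ge1-\frac Ct\sum_j\mu^j(t)a^j(t)\ge1-Ct^{p-1}\ge\tfrac12.$$

The same proposition gives $\|x'(t)\|\le Ct^{-\gamma_1}$ for some $\gamma_1\in(0,1)$. Hence $\|v(t)\|\ge t^{\gamma_1}/(2C)$.

By minimality of $\|v(t)\|$, for large $i$ either $\xi^0>\Delta_i^p$ or $\|\xi\|\ge\Delta_i^{\gamma_1}/(2C)$. Thus (5.1) holds with $\gamma=\max\{pk/2,\gamma_1\}<1$. ■

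## 6. CONCLUSION

The exponent 2 turns the search direction subproblem into a nearest point problem, on which the axioms of [Pol.1] rest. It is also the only exponent in $[1,2]$ for which bounded Armijo iterates can fail to converge on convex semi-algebraic problems or on finite polynomial problems. With this exponent, inactive pieces can move the design along the solution set by a fixed distance each time the optimality gap falls by a fixed factor. This can happen even where the cost is simply $\|w\|^2$.

These are worst case statements, and they do not measure typical numerical performance. The problems of Section 4 have infinitely many pieces. Example 1.2 is nonconvex, and its curvature in $z$ is matched to the unit initial step in (0.1.4b). We do not know whether finitely many convex semi-algebraic pieces can produce nonconvergence under the Armijo rule, or whether Theorem 5.1(a) extends to the exact rule.
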